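# AN ASYMPTOTIC-CENTER PROOF OF STRONG CONVERGENCE FOR THE PARALLEL COMPOSITE-TYPE EXTRAGRADIENT IMPLICIT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Naraghirad, Wen and Yao proved the strong convergence of an implicit method for a system of variational inclusions, constrained by a further inclusion and by the common fixed points of uniformly Lipschitzian pseudocontractions. Their setting is a uniformly convex and $q$-uniformly smooth Banach space with $q\in(1,2]$. We give a short, self-contained proof of their theorem by showing directly that the asymptotic radius of the iterates over the solution set is zero. The proof uses no implicit approximating path, no convergence theorem of Browder–Reich type and no division into cases. It also allows any contraction constant below $1$, instead of below $1/q$, and it replaces the summability assumption on the pseudocontractions by pointwise convergence.

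**Keywords.** Asymptotic center; Viscosity approximation; System of variational inclusions; Pseudocontractive mapping; Strong convergence; Banach space.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. For operators $A:C\to E$ and $B:C\to 2^E$, the variational inclusion (VI) asks for a point $x\in C$ with $0\in(A+B)x$. For two such pairs and constants $\zeta_1,\zeta_2>0$, the general system of variational inclusions (GSVI) asks for $x,y\in C$ with

$$
\begin{cases}0\in\zeta_1(A_1y+B_1x)+x-y,\\ 0\in\zeta_2(A_2x+B_2y)+y-x.\end{cases}\tag{1.1}
$$

Write $J^B_\lambda=(I+\lambda B)^{-1}$. When $B_1,B_2$ are $m$-accretive, (1.1) says that $y=J^{B_2}_{\zeta_2}(x-\zeta_2A_2x)$ and that $x$ is fixed by

$$
G:=J^{B_1}_{\zeta_1}(I-\zeta_1A_1)J^{B_2}_{\zeta_2}(I-\zeta_2A_2).\tag{1.2}
$$

In Hilbert spaces, Abdou et al. [1] approximated a solution of the VI that is also fixed by a nonexpansive mapping $S$, using the scheme

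$$
x_{n+1}=(1-\zeta)Sx_n+\zeta J^B_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)x_n-\lambda_nAx_n\big),
$$

where $f$ is a contraction. Ceng, Naraghirad, Wen and Yao [6] developed an implicit version in uniformly convex and $q$-uniformly smooth spaces, recalled below as Algorithm 3.1. Their main result [6, Theorem 3.3] gives strong convergence to a common solution of the GSVI, the VI and the common fixed point problem (CFPP) for a sequence of uniformly Lipschitzian pseudocontractions. Their proof merges the three problems into one nonexpansive mapping $\Phi$ and invokes the convergence, as $t\to0$, of the path

$$
z_t=tf(z_t)+(1-t)\Phi z_t,\tag{1.3}
$$

due to Reich [13] and Xu [19]. It then compares the iterates with this path, and concludes with Maingé's two-case argument [11] and a lemma on recursive inequalities.

The most economical treatment of related schemes known to us is that of Aoyama and Toyoda [2], which extends work of Saejung [14]. In a wider class of spaces, they study

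$$
x_{n+1}=\alpha_nu+(1-\alpha_n)V_nx_n
$$

for strongly nonexpansive sequences $\{V_n\}$, and they pass from the point $u$ to a contraction by Suzuki's technique [17]. Their proof needs the same four ingredients: Reich's theorem, comparison with the path, Maingé's lemma and the recursive inequality. Further reductions of iterative methods to Reich's theorem are discussed in [10].

In this paper we prove the full theorem of [6] without the path (1.3). We minimize $\varphi(x)=\limsup_n\|x_n-x\|$ over the solution set $\Omega$. For each $z\in\Omega$, we select a subsequence that realizes $\varphi(z)$ and consists of approximate solutions. If $\varphi(z)>0$, a small move from $z$ towards $f(z)$ reduces the distance to that subsequence. A convexity argument, which uses all these subsequences together, then shows that the minimum of $\varphi$ is zero.

Several ingredients are classical. Asymptotic centers are due to Edelstein [8]. The idea of moving such a center towards the anchor comes from the proofs of Reich [13] and Morales [12] that the implicit path converges; see [10, Section 3]. The principle that a step which loses little distance has small displacement is due to Bruck and Reich [4], and it is used in [2, 14]. The invariant set in Step 4 of our proof is in the spirit of Bruck [3]. What we have not found in earlier work is the way Step 4 applies these ideas to the explicit sequence $\{x_n\}$ itself.

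## 2. Preliminaries

From now on, $E$ is uniformly convex, hence reflexive, and $q$-uniformly smooth with $q\in(1,2]$. Let $J$ be the normalized duality mapping, and put $j(x)=\|x\|^{q-2}J(x)$, with $j(0)=0$. The mapping $j$ is single-valued, odd and continuous, with $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$. The smoothness coefficient $\kappa_q$ is the constant in the inequality that characterizes $q$-uniform smoothness [18]:

$$
\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+\kappa_q\|y\|^q\qquad\forall x,y\in E.\tag{2.1}
$$

An operator $B:C\to2^E$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if, in addition, $(I+\lambda B)C=E$ for all $\lambda>0$. Accretivity gives at once

$$
\|J^B_\lambda u-J^B_\lambda v\|^q\le\langle u-v,\,j(J^B_\lambda u-J^B_\lambda v)\rangle\qquad\forall u,v\in(I+\lambda B)C,\tag{2.2}
$$

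so $J_\lambda^B$ is single-valued and nonexpansive on its domain. A mapping $U:C\to C$ is *pseudocontractive* if $I-U$ is accretive.

A mapping $A:C\to E$ is *$\sigma$-inverse-strongly accretive of order $q$*, where $\sigma>0$, if $\langle Ax-Ay,j(x-y)\rangle\ge\sigma\|Ax-Ay\|^q$ for all $x,y\in C$. Substitution in (2.1) gives, for $\lambda>0$,

$$
\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(\sigma q-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q.\tag{2.3}
$$

Thus $I-\lambda A$ is nonexpansive when $\lambda\le(\sigma q/\kappa_q)^{1/(q-1)}$.

The fixed point set of a nonexpansive mapping $V:C\to C$ is closed and convex. Indeed, let $m$ lie on the segment between fixed points $x$ and $y$. Then $Vm$ belongs to the closed balls about $x$ and $y$ with radii $\|m-x\|$ and $\|m-y\|$, and by strict convexity these balls meet only at $m$.

A retraction $\Pi$ of $C$ onto a subset $D$ is sunny and nonexpansive if and only if

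$$
\langle u-\Pi u,J(z-\Pi u)\rangle\le0\qquad\forall u\in C,\ z\in D;\tag{2.4}
$$

see [9, Lemma 1.13.1]. We use this only to name the limit.

The first lemma restates uniform convexity; compare [16] for (a) and [4] for (b).

**Lemma 2.1.** *Let $g_n,h_n\in E$ satisfy $\limsup\|g_n\|\le r$ and $\limsup\|h_n\|\le r$. Then $g_n-h_n\to0$ under either of the following conditions:*

(a) *$\|t_ng_n+(1-t_n)h_n\|\to r$, where $t_n\in[\delta,1-\delta]$ for some $\delta>0$;*

(b) *$\|h_n\|\to r$ and $\|h_n\|^q\le\langle g_n,j(h_n)\rangle$ for all $n$.*

*Proof.* By uniform convexity, it suffices to show that $\liminf\|g_n+h_n\|\ge2r$. In (a), splitting off $\delta(g_n+h_n)$ gives $r\le\delta\liminf\|g_n+h_n\|+(1-2\delta)r$. In (b), we have $2\|h_n\|^q\le\langle g_n+h_n,j(h_n)\rangle$, and so $2\|h_n\|\le\|g_n+h_n\|$. □

**Lemma 2.2** (Edelstein [8]). *If $\{g_n\}\subset E$ is bounded, then the convex $1$-Lipschitz function $x\mapsto\limsup\|g_n-x\|$ has exactly one minimizer on each nonempty closed convex subset of $E$.*

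*Proof.* The function is coercive and weakly lower semicontinuous, so reflexivity gives a minimizer. If $x,y$ are minimizers with value $r$, so is their midpoint. Hence $\|g_n-\frac{x+y}2\|\to r$ along a subsequence. Lemma 2.1(a), applied to $g_n-x$ and $g_n-y$, gives $x=y$. □

The next observation is related to the selection lemmas of [11, 15].

**Lemma 2.3.** *Let $\{r_n\}$ be a bounded real sequence with $r=\limsup r_n$, and let $\alpha_n>0$ with $\sum\alpha_n=\infty$. There is an infinite set of indices along which*

$$
r_{n+1}\to r\qquad\text{and}\qquad\liminf\frac{r_{n+1}-r_n}{\alpha_n}\ge0.
$$

*Proof.* Given $\varepsilon>0$ and $m$, we must find $n\ge m$ with $r_{n+1}>r-\varepsilon$ and $r_{n+1}-r_n>-\varepsilon\alpha_n$. If there is none, then for all $n\ge m$,

$$
r_{n+1}>r-\varepsilon\quad\Longrightarrow\quad r_n\ge r_{n+1}+\varepsilon\alpha_n>r-\varepsilon.
$$

The premise holds for arbitrarily large $n$, hence for all $n\ge m$ by downward induction. Summing the inequalities $\varepsilon\alpha_n\le r_n-r_{n+1}$ contradicts $\sum\alpha_n=\infty$. □

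The last lemma makes the implicit step well defined. It is a special case of a result of Deimling [7], for which the classical contraction argument suffices.

**Lemma 2.4.** *Let $U:C\to C$ be an $\ell$-Lipschitzian pseudocontraction, let $\zeta\in(0,1)$, and put $\tau=(1-\zeta)/\zeta$. For each $y\in C$, the equation $x=(1-\zeta)Ux+\zeta y$ has exactly one solution in $C$, namely $x=J^{I-U}_\tau y$.*

*Proof.* The equation is equivalent to $x+\tau(x-Ux)=y$, so only existence needs proof. Put $Dx=x-(1-\zeta)Ux-\zeta y$. For $t\in(0,1)$, the mapping $I-tD$ sends $C$ into $C$, and (2.1) gives

$$
\|(I-tD)x-(I-tD)x'\|^q\le\big(1-qt\zeta+\kappa_qt^q(1+\ell)^q\big)\|x-x'\|^q.
$$

For small $t$ it is therefore a contraction, and its fixed point solves $Dx=0$. □

## 3. Main Results

The following data are fixed in this section.

- $C$ is a nonempty closed convex subset of the space $E$ of Section 2.
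- $B,B_1,B_2:C\to2^E$ are $m$-accretive.
- $A,A_1,A_2:C\to E$ are inverse-strongly accretive of order $q$, with constants $\sigma,\sigma_1,\sigma_2$.
- $f:C\to C$ is a $\varrho$-contraction with $\varrho\in[0,1)$.
- $S_n:C\to C$, $n\ge0$, are pseudocontractions with a common Lipschitz constant $\ell$.

With $G$ as in (1.2), we assume that

$$
\Omega:=\bigcap_{n\ge0}\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0\neq\emptyset.
$$

**Algorithm 3.1** ([6]). *Choose $x_0\in C$, $\zeta\in(0,1)$, $\{s_n\},\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,\infty)$. For $n\ge0$, compute*

$$
\begin{cases}
w_n=s_nx_n+(1-s_n)Gx_n,\\
u_n=Gw_n,\\
y_n=J^B_{\lambda_n}\big(\alpha_nf(u_n)+(1-\alpha_n)u_n-\lambda_nAu_n\big),\\
x_{n+1}=(1-\zeta)S_nx_{n+1}+\zeta y_n.
\end{cases}
$$

The line $u_n=Gw_n$ combines Steps 2 and 3 of the algorithm in [6]. We impose the following conditions:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
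- (C2) $0<a\le\mu_n:=\frac{\lambda_n}{1-\alpha_n}\le b<(\sigma q/\kappa_q)^{1/(q-1)}$ and $0<c\le s_n\le d<1$;
- (C3) $0<\zeta_i\le(\sigma_iq/\kappa_q)^{1/(q-1)}$ for $i=1,2$;
- (C4) $Sx:=\lim_nS_nx$ exists for every $x\in C$, and $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.

All of them hold under the hypotheses of [6, Theorem 3.3].

By (2.2), (2.3) and (C3), $G$ is nonexpansive. By Lemma 2.4, the algorithm is well defined and $x_{n+1}=R_ny_n$, where $R_n:=J_\tau^{I-S_n}$ and $\tau=(1-\zeta)/\zeta$.

**Lemma 3.2.** *Under (C1)–(C3), the sequences in Algorithm 3.1 are bounded. Moreover, fix $z\in\Omega$ and put*

$$
r_n=\|x_n-z\|,\qquad\xi_n=u_n-z-\mu_n(Au_n-Az),\qquad\eta_n=(1-\alpha_n)\xi_n+\alpha_n(f(u_n)-z).
$$

*Then $\eta_n-\xi_n\to0$, and*

$$
\|x_{n+1}-z\|^q\le\langle y_n-z,j(x_{n+1}-z)\rangle,\qquad\|y_n-z\|^q\le\langle\eta_n,j(y_n-z)\rangle,\tag{3.1}
$$

$$
r_{n+1}\le\|y_n-z\|\le\|\eta_n\|,\qquad\|\xi_n\|\le\|u_n-z\|\le\|w_n-z\|\le r_n.\tag{3.2}
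$$

*Proof.* We have $z=R_nz=J^B_{\lambda_n}(z-\lambda_nAz)$ and $y_n=J^B_{\lambda_n}(z-\lambda_nAz+\eta_n)$. So both inequalities in (3.1) are instances of (2.2), and they imply the first half of (3.2). The second half holds because $I-\mu_nA$ and $G$ are nonexpansive and $Gz=z$. Consequently,

$$
r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\big(\varrho r_n+\|f(z)-z\|\big)\le\max\Big\{r_n,\frac{\|f(z)-z\|}{1-\varrho}\Big\}.
$$

Hence all the sequences are bounded, and $\eta_n-\xi_n=\alpha_n(f(u_n)-z-\xi_n)\to0$. □

**Theorem 3.3.** *Under the standing assumptions and (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $x^*\in\Omega$ satisfying*

$$
\langle(I-f)x^*,J(x^*-z)\rangle\le0\qquad\forall z\in\Omega.\tag{3.3}
$$

*Equivalently, $x^*=\Pi_\Omega f(x^*)$, where $\Pi_\Omega$ is the sunny nonexpansive retraction of $C$ onto $\Omega$.*

*Proof.* The pointwise limit $S:C\to C$ is again an $\ell$-Lipschitzian pseudocontraction. Hence

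$$
G,\qquad T:=J^B_a(I-aA),\qquad R:=J_\tau^{I-S}|_C
$$

are nonexpansive self-mappings of $C$. Since $\mathrm{Fix}(T)=(A+B)^{-1}0$ and $\mathrm{Fix}(R)=\mathrm{Fix}(S)$, their set of common fixed points is $\Omega$. In particular, $\Omega$ is closed and convex.

For each $z\in\Omega$, let $N_z$ be an index set given by Lemma 2.3 for $r_n=\|x_n-z\|$. Define

$$
\varphi(x)=\limsup_{n\to\infty}\|x_n-x\|,\qquad\varphi_z(x)=\limsup_{n\to\infty,\ n\in N_z}\|x_n-x\|.
$$

In Steps 1–3, the point $z\in\Omega$ is fixed and all limits are taken along $N_z$.

**Step 1.** *The distances between $x_n,w_n,u_n,y_n,x_{n+1}$ tend to zero.*

We have $r_{n+1}\to\varphi(z)$, $\limsup r_n\le\varphi(z)$ and $\eta_n-\xi_n\to0$. Therefore every term in (3.2) tends to $\varphi(z)$. In particular,

$$
\varphi_z(z)=\varphi(z),\qquad\text{while }\varphi_z\le\varphi\text{ everywhere}.\tag{3.4}
$$

Lemma 2.1(a), applied to $w_n-z=s_n(x_n-z)+(1-s_n)(Gx_n-z)$, gives $x_n-Gx_n\to0$. Hence $w_n-x_n\to0$ and $u_n-x_n=Gw_n-x_n\to0$.

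Next, (2.3) and (C2) give

$$
a(\sigma q-\kappa_qb^{q-1})\|Au_n-Az\|^q\le\|u_n-z\|^q-\|\xi_n\|^q\to0,
$$

so $\eta_n-(u_n-z)\to0$. Lemma 2.1(b), applied to the two inequalities in (3.1), gives $y_n-x_{n+1}\to0$ and $\eta_n-(y_n-z)\to0$. Thus also $y_n-u_n\to0$.

**Step 2.** *For all $x\in C$ and $V\in\{G,T,R\}$,*

$$
\varphi_z(Vx)\le\varphi_z(x).\tag{3.5}
$$

Put $e_n=\lambda_n^{-1}\big(u_n-y_n+\alpha_n(f(u_n)-u_n)\big)$. Then $e_n\to0$, because $\liminf\lambda_n\ge a$. The definition of $y_n$ says that $e_n-Au_n\in By_n$, or equivalently $y_n=J^B_a(y_n+ae_n-aAu_n)$. Hence

$$
\|y_n-Tu_n\|\le\|y_n-u_n+ae_n\|\to0.
$$

For $v=Rx$, we have $x=v+\tau(v-Sv)$ and $v=R_n(v+\tau(v-S_nv))$. Hence $\|R_nx-Rx\|\le\tau\|S_nv-Sv\|\to0$. Since $G$, $T$ and $R_n$ are nonexpansive, we obtain

$$
\begin{aligned}
\|u_n-Gx\|&\le\|w_n-x\|,\\
\|y_n-Tx\|&\le\|u_n-x\|+o(1),\\
\|x_{n+1}-Rx\|&\le\|y_n-x\|+o(1).
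\end{aligned}
$$

By Step 1, these inequalities give (3.5).

**Step 3.** *For $t\in(0,1)$, the nonexpansive mapping $F_t:=(1-t)I+tf:C\to C$ satisfies*

$$
\varphi_z(F_tz)^q\le\big(1-qt(1-\varrho)\big)\varphi(z)^q+\kappa_qt^q\|f(z)-z\|^q.\tag{3.6}
$$

Insert the definition of $\eta_n$ in (3.1), and use $\|\xi_n\|\le r_n$ and $\|y_n-z\|\ge r_{n+1}$. This gives

$$
\langle f(u_n)-z,j(y_n-z)\rangle\ge\Big(r_n+\frac{r_{n+1}-r_n}{\alpha_n}\Big)\|y_n-z\|^{q-1}.
$$

By the choice of $N_z$,

$$
\liminf\,\langle f(u_n)-z,j(y_n-z)\rangle\ge\varphi(z)^q.\tag{3.7}
$$

Since $\|f(u_n)-f(z)\|\le\varrho r_n$, it follows that $\liminf\langle f(z)-z,j(y_n-z)\rangle\ge(1-\varrho)\varphi(z)^q$. On the other hand, (2.1) gives

$$
\|y_n-F_tz\|^q\le\|y_n-z\|^q-qt\langle f(z)-z,j(y_n-z)\rangle+\kappa_qt^q\|f(z)-z\|^q.
$$

Taking upper limits and using $y_n-x_n\to0$ proves (3.6).

**Step 4.** *The sequence $\{x_n\}$ converges to the minimizer $x^*$ of $\varphi$ on $\Omega$.*

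This minimizer exists by Lemma 2.2. Fix $t\in(0,1)$ and consider

$$
K=\{x\in C:\ \varphi_z(x)\le\varphi_z(F_tx^*)\ \text{ for every }z\in\Omega\}.
$$

This set is closed and convex, and it contains $F_tx^*$. Let $p$ be the unique minimizer of $\varphi_{x^*}$ on $K$. By (3.5), the points $Gp$, $Tp$ and $Rp$ lie in $K$ and also minimize $\varphi_{x^*}$ there. They must all equal $p$, so $p\in\Omega$.

For $\theta\in(0,1)$, put $z=(1-\theta)x^*+\theta p\in\Omega$. By the minimality of $x^*$, (3.4), the convexity of $\varphi_z$ and the fact that $p\in K$,

$$
\varphi(x^*)\le\varphi(z)=\varphi_z(z)\le(1-\theta)\varphi_z(x^*)+\theta\varphi_z(p)\le(1-\theta)\varphi(x^*)+\theta\varphi_z(F_tx^*).
$$

Therefore

$$
\varphi(x^*)\le\varphi_z(F_tx^*)\le\varphi_z(F_tz)+\|z-x^*\|.
$$

Estimate $\varphi_z(F_tz)$ by (3.6), whose right-hand side is continuous in $z$, and let $\theta\to0$. Then $z\to x^*$, and we obtain

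$$
\varphi(x^*)^q\le\big(1-qt(1-\varrho)\big)\varphi(x^*)^q+\kappa_qt^q\|f(x^*)-x^*\|^q.
$$

That is, $q(1-\varrho)\varphi(x^*)^q\le\kappa_qt^{q-1}\|f(x^*)-x^*\|^q$. Letting $t\to0$ gives $\varphi(x^*)=0$, which means that $x_n\to x^*$.

**Step 5.** *Identification of the limit.*

Let $z\in\Omega$. By Steps 1 and 4, $u_n\to x^*$ and $y_n\to x^*$ along $N_z$. So (3.7) becomes $\langle f(x^*)-z,j(x^*-z)\rangle\ge\|x^*-z\|^q$, which is (3.3). If $x'\in\Omega$ is another solution of (3.3), adding the two inequalities gives $(1-\varrho)\|x^*-x'\|^2\le0$, so $x'=x^*$.

Finally, apply what has been proved to the constant mapping $f\equiv u$, where $u\in C$, and call the limit $\Pi_\Omega u$. Then $\Pi_\Omega$ is the unique mapping $C\to\Omega$ satisfying (2.4) with $D=\Omega$. Taking $z=u\in\Omega$ in (2.4) shows that it fixes $\Omega$ pointwise, so it is the sunny nonexpansive retraction onto $\Omega$. For the original $f$, (3.3) now says exactly that $x^*=\Pi_\Omega f(x^*)$. □

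In a Hilbert space we may take $q=2$ and $\kappa_2=1$, and $\Pi_\Omega$ is the metric projection $P_\Omega$. This gives the following special case.

**Corollary 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $B,B_1,B_2$ be maximal monotone with domains in $C$, and let $A,A_1,A_2:C\to H$ be inverse-strongly monotone with constants $\sigma,\sigma_1,\sigma_2$. Let $f$ and $\{S_n\}$ be as above, with $\Omega\ne\emptyset$. Assume (C1), (C4) and*

$$
0<a\le\frac{\lambda_n}{1-\alpha_n}\le b<2\sigma,\qquad0<c\le s_n\le d<1,\qquad0<\zeta_i\le2\sigma_i\quad(i=1,2).
$$

*Then the sequence of Algorithm 3.1 converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Remark 3.5.* Theorem 3.3 and its proof compare with [6] as follows.

(i) Steps 3 and 4 replace the convergence theorem for the path (1.3), the comparison of the iterates with that path, and the two concluding cases. The only lemma on real sequences is Lemma 2.3. The sunny nonexpansive retraction is obtained as a consequence of the theorem. The same differences separate this proof from the method of [2].

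(ii) The mappings $G,T,R$ are never combined into one, and no gauge inequalities of uniform convexity are needed. The proof uses only that $G$ is nonexpansive, so all estimates on its inner factors disappear. In particular, the theorem holds for any nonexpansive $G:C\to C$, and equality is allowed in the upper bound of (C3).

(iii) The standing restriction $\varrho<1/q$ of [6, Section 3] is removed. This also justifies the range $\varrho\in[0,1)$ stated in [6, Corollary 3.4].

(iv) In [6] it is assumed that $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for every bounded $D\subset C$. Pointwise convergence is strictly weaker. For example, on $C=\ell_2$, let $S_n$ replace the first $n$ coordinates by zero. Then (C4) holds with $S=0$, while $\sup_{\|x\|\le1}\|S_{n+1}x-S_nx\|=1$ for every $n$.

## 4. Some Applications

The three problems considered in [6, Section 4] correspond to particular choices of $A$ and $B$. In each case we keep the remaining hypotheses of Corollary 3.4, including $\Omega\neq\emptyset$. The conclusion is that $x_n\to x^*=P_\Omega f(x^*)$.

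**4.1. Application to the variational inequality problem.** Let $B=N_C$ be the normal cone operator of $C$. Then $J^B_\lambda=P_C$, and

$$
(A+B)^{-1}0=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.
$$

So the limit solves the variational inequality for the inverse-strongly monotone mapping $A$.

**4.2. Application to the split feasibility problem.** Let $\mathcal T\ne0$ be a bounded linear operator from $H$ into another Hilbert space, and let $Q$ be a closed convex subset of that space with $C\cap\mathcal T^{-1}Q\ne\emptyset$. Take $B=N_C$ and $A=\mathcal T^*(I-P_Q)\mathcal T$, the gradient of $\frac12\operatorname{dist}(\mathcal Tx,Q)^2$. We may take $\sigma=\|\mathcal T\|^{-2}$; see [5]. The limit belongs to $(A+B)^{-1}0=C\cap\mathcal T^{-1}Q$.

**4.3. Application to the LASSO problem.** Let $C=H=\mathbf R^m$, let $\mathcal T$ be a nonzero $k\times m$ matrix, and let $h\in\mathbf R^k$ and $\gamma>0$. Take $Ax=\mathcal T^*(\mathcal Tx-h)$, $B=\partial(\gamma\|\cdot\|_1)$ and $\sigma=\|\mathcal T\|^{-2}$. Then $J^B_{\lambda_n}$ is soft thresholding at level $\gamma\lambda_n$, and the limit minimizes $\frac12\|\mathcal Tx-h\|_2^2+\gamma\|x\|_1$.
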